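# Anonymity costs a logarithmic factor in open average consensus with vector values and short noisy messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many interactions an agent needs during its lifetime for an open system of $N$ agents to track the average of their $D$-dimensional values. Agents are replaced at random, meet in uniformly random pairs, and exchange one symbol of a fixed alphabet per meeting. Values have i.i.d. bounded coordinates, $D$ is at most a small power of $N$, and symbols are corrupted with a probability between a small negative power of $N$ and $1/2$. If agents do not see whom they meet, then $\Theta(D\log N)$ meetings per lifetime are necessary and sufficient to reduce the mean square error to a fixed fraction of that of the zero estimate. The lower bound holds for every algorithm, even with unlimited memory and a common clock. If agents see their partner's identifier, then $O(D+D^{2/3}\log N)$ meetings suffice, and the optimum is $\Theta(D)$ when $D\ge\log^3N$. In that range, anonymity costs a factor $\Theta(\log N)$.

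## I. Introduction

In an open multi-agent system, agents keep leaving and joining while the computation runs. An averaging algorithm then never converges, and its error is set by a race between communication and turnover. The relevant parameter is the mean number $\rho$ of interactions in an agent's lifetime.

Monnoyer de Galland and Hendrickx [1] bounded the error of every algorithm from below by asking only how fast news can travel. Their agents have identifiers and send messages of any size. They closed by asking which restrictions on the agents significantly change the bound. They singled out anonymity, and named decentralized optimization as a next target.

An agent that can send long messages can write its identifier in them. The question is thus most pressing when messages are short compared with the data, as when gradients are averaged. We show that anonymity then has an unbounded cost, caused by a limitation that information propagation does not explain.

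### A. State of the art

The bounds of [1] and of its journal version [2] compare information spreading with an epidemic. Relative to the variance of the average, they do not depend on the dimension of the values, and they vanish once $\rho\gg\log N$. Gossip in open systems is analyzed in [3]. The algorithms of [4], and the quantized algorithms of [5], converge when the composition of the system settles.

For fixed networks with noisy links, lower bounds are obtained from cut capacities and from the diameter [6], [7]. In our setting, the cut around one agent gives $\rho=\Omega(D)$. Together with [1], this suggests a threshold of order $D+\log N$. Such additive behavior does hold for disseminating many messages by gossip with network coding [8].

Short messages have also been studied for noisy rumor spreading [9], population protocols [10], and exact computation in anonymous dynamic networks [11]. To our knowledge, none of these works gives a bound for averaging that multiplies the dimension by the spreading time.

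### B. Contribution

We keep the replacements and meetings of [1], with values in $\mathbb R^D$ and one noisy symbol per message. Suppose that the coordinates are i.i.d. and bounded, and that the alphabet is fixed. Suppose also that $D$ and the inverse of the corruption probability are at most a small power of $N$, and that this probability is at most $1/2$. We prove the following.

- Every anonymous algorithm needs $\rho=\Omega(D\log N)$ to improve on the zero estimate by a constant factor (Theorem 1). The coordinates cannot be pipelined.
- An anonymous algorithm with one-bit messages attains this order (Theorem 2).
- With visible identifiers, $\rho=O(D+D^{2/3}\log N)$ suffices, which is optimal for $D\ge\log^3N$ (Theorem 3).

Theorem 1 is the main result. Its proof adapts the cavity method [13], the determinant potential of online learning [14], and the argument behind the van Trees inequality [15]. Fisher information was used to bound estimation under pairwise interactions in [12]. Our algorithms amplify a small bias by repeated majorities, as in [16].

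## II. Problem statement

### A. System description

There are $N$ agents, labelled $1,\dots,N$. Agent $j$ holds a value $x_j(t)\in\mathbb R^D$ whose coordinates are i.i.d., centered, of unit variance, and bounded by a constant $B$. Each agent is replaced at Poisson rate $\lambda_r$ by a newcomer with the same label, an independent value, and an empty memory. We call *slot* $j$ the succession of agents with label $j$.

Each pair meets at Poisson rate $\lambda_c$. We choose the time unit so that $(N-1)\lambda_c=1$, and assume $\rho:=1/\lambda_r\ge1$. At a meeting, the two agents simultaneously send one symbol of an alphabet $\mathcal A$ of size $q\ge2$. Each symbol is independently *corrupted* with probability $\eta\in(0,1/2]$, that is, silently replaced by a uniform symbol.

Agents have unlimited memory and computing power, private coins, and a common clock. They know their own label, their arrival time, and all the parameters, and different agents may follow different rules. We compare two settings.

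- An *anonymous* agent observes only the times of its meetings and the symbols it receives.
- An *identified* agent also sees its partner's label, without error, before choosing its symbol.

### B. Objective

Agent $i$ maintains an estimate $y_i(t)$ of $\bar x(t)=\frac1N\sum_jx_j(t)$. The system has been running since $-\infty$. We use the criterion of [1], divided by the variance $D/N$ of the average:
$$\varepsilon(t)=\frac ND\cdot\frac1N\sum_{i=1}^N\mathbb E|\bar x(t)-y_i(t)|^2 .$$
The zero estimate has $\varepsilon(t)=1$.

### C. Preliminary notions

The following notions serve for the anonymous lower bound. Fix a slot $i$, shift the clock so that its error is evaluated at time $T$, and condition on everything up to time $0$.

A *reception* is a pair $z=(t,a)\in(0,T)\times\mathcal A$. The measure $dz$ is Lebesgue measure times counting measure, and has total mass $qT$.

**Definition 1.** A *strategy* consists of a random seed $\omega$ and a function $\phi(z;\omega,h)$. This function gives the probability that a partner met at time $t$ receives $a$, when $h$ is the set of the sender's receptions. It depends only on the receptions before $t$, is at least $\eta/q$, and sums to one over $a$.

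Slot $j$ follows a strategy $\phi^j$ whose seed $\omega_j$ contains its replacement times, new values, and new coins after time $0$. The seeds are independent.

**Definition 2.** A *field* is a function $p(z)\ge\eta/q$ with $\sum_ap(t,a)=1$. Let $\Pi_p$ be a Poisson process of intensity $p$. The *response* of a strategy $\varsigma=(\omega,\phi)$ is
$$\Phi^\varsigma_p(z)=\mathbb E\,\phi(z;\omega,\Pi_p).$$

For a random field, the realized $p$ is substituted after this expectation is taken. The response at time $t$ depends only on $p$ before $t$. Two processes $\Pi_p,\Pi_{p'}$ can be coupled to agree except with probability $\|p-p'\|_1$, so $\Phi_p^\varsigma(z)$ is 1-Lipschitz in $p$.

The field of the system is $p(z)=\frac1N\sum_k\phi^k(z;\omega_k,h_k)$, where $h_k$ contains the actual receptions of slot $k$. Let $p^j$ be the same average over $k\neq j$. Slot $j$ receives with intensity $p^j$, and $|p-p^j|\le1/N$. We write $\Phi^j_p$ for the response of slot $j$, and $\Phi_p=\frac1N\sum_j\Phi_p^j$.

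We always have $T\le D\log N$. We write $O^*(b)$ for a quantity bounded by $C(BDq\rho\,\eta^{-1}\log N)^Cb$, with $C$ absolute.

We use three standard facts on point processes [17], [18].

- *Mecke's formula.* For a Poisson process $\Pi$ of intensity $\alpha$, $\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb Ef(z,\Pi\cup z)\,\alpha(z)dz$.
- *The isometry.* The compensated integral of a bounded predictable $u$ has second moment $\mathbb E\int u^2\alpha\,dz$.
- *Girsanov's theorem.* Let $\alpha,\alpha'$ be predictable intensities, bounded and bounded away from zero. Changing $\alpha$ to $\alpha'$ has a density process $W$ with $W_0=1$ and $dW=W_-(\alpha'/\alpha-1)\,d\tilde\Pi$, where $\tilde\Pi$ is the compensated process.

## III. Bound for anonymous agents

**Theorem 1.** There is an absolute constant $c\in(0,1)$ such that the following holds for $N\ge N_0(B)$. If $D,q,\rho,1/\eta\le N^c$, then every anonymous algorithm satisfies, at every time $t$ and for every $\theta\in(0,1)$,
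$$\varepsilon(t)\ \ge\ (1-\theta)^2\left(1-N^{-\theta D/(6q\rho)}\right)-N^{-1/13}.\tag{1}$$

In particular, $\varepsilon(t)\ge1-o(1)$ when $q\rho=o(D\log N)$.

The idea is as follows. The average is a signal of size $N^{-1/2}$. Before a single agent can see it, the system must amplify it by a power of $N$ in the frequencies of the symbols. Volumes of such signals grow at rate at most $q$, so only $O(qT/\log N)$ directions can be amplified within time $T$.

The algorithm is arbitrary, and an error made in linearizing it could be amplified by a factor far larger than $N$. We therefore never propagate such an error in time. We compute the effect of changing a single agent (Sections III-A and III-B), and test the resulting identity only on directions that are not amplified (Sections III-C and III-D).

Throughout, we set
$$T=\frac{\theta D\log N}{6q},\qquad\beta=1-e^{-T/\rho},\qquad R=N^{1/12}.$$

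### A. Stray receptions

Departures and noise together create receptions that come, in effect, from nowhere. The influence of a single agent can hide among them.

Orient each meeting at random, so that each ordered pair $(k,l)$ meets at rate $\frac1{2(N-1)}$. Call a meeting *void* if both symbols are corrupted. Void and non-void meetings form independent Poisson processes.

For an integer $s\ge0$, call slot $k$ *idle at $s$* if it has no non-void meeting in $[s,s+2]$ and is replaced in $[s+1,s+2]$. Such a slot forgets whatever it receives in $[s,s+1)$ before it next transmits an uncorrupted symbol. This gives the following property.

> **(P)** An extra reception at time $t$, by a slot $k\ne i$ idle at $\lfloor t\rfloor$, changes no other reception and does not change $y_i(T)$. It changes $p$ by at most $1/N$ pointwise.

A slot is idle with probability at least $e^{-2}(1-e^{-1/\rho})\ge1/(12\rho)$, and two such events have covariance $O(1/N)$. Let $n=\lfloor N/(20\rho)\rfloor$. By Chebyshev's inequality, at least $n+3$ slots are idle at each $s\le T$, except with probability $O^*(1/N)$.

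Let $\mathcal I_{s,l}$ consist of the $n$ smallest labels, other than $i$ and $l$, that are idle at $s$. If there are too few, take any fixed $n$ labels other than $l$.

A *stray* is a void meeting $(k,l)$ at a time $t\in(0,T)$ with $k\in\mathcal I_{\lfloor t\rfloor,l}$. We call $l$ its receiver, and identify the stray with the reception of $l$. Given the seeds and all non-void meetings, the strays of each receiver form a Poisson process of constant intensity
$$\kappa=\frac{n\eta^2}{2q(N-1)},\qquad1/\kappa=O^*(1).$$
For a possibly random function $u$, define
$$\Lambda(u)=\frac1{N\kappa}\sum_{\text{strays }z}u(z)-\int u(z)\,dz .$$
Use the filtration in which seeds and non-void meetings are known from the start. By the isometry,
$$\|\Lambda(u)\|_{L^2}=O^*(N^{-1/2})\quad\text{if $u$ is predictable and }|u|\le1.\tag2$$

For arbitrary $u$, we have $|\Lambda(u)|=O^*(\sup|u|)$ unless more than $N(T+1)$ meetings occur in $(0,T)$. That event contributes an exponentially small amount to every expectation below.

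### B. Influence of a single agent

We need a mean-field estimate that holds even though the field is random and may be unstable. Write $\nabla_zg(\omega,h)=g(\omega,h\cup z)-g(\omega,h)$.

**Lemma 1.** Let $p$ be a predictable field and $\nu$ a law of seeds. Let $\mu_t$ be an adapted, piecewise constant process of probability measures on pairs $(\omega,h)$, where $h$ contains only receptions up to time $t$. Suppose that:

1. $\mu_0=\nu$, or $\mu_0$ is the empirical measure of $N$ independent seeds and $\mathbb E\mu_0=\nu$;
2. $\mu$ jumps at rate $O^*(N)$, by $O^*(1/N)$ in total variation;
3. for deterministic $g_s$ with values in $[0,1]$, the sum of the jumps $\langle\mu_s-\mu_{s-},g_s\rangle$ has a compensator of density $\sum_bp(s,b)\langle\mu_s,\nabla_{(s,b)}g_s\rangle+O^*(1/N)$.

Then every strategy $\varsigma=(\omega,\phi)$ with seed law $\nu$ satisfies, for every $z=(t,a)$,
$$\big\|\langle\mu_{t-},\phi(z;\cdot)\rangle-\Phi_p^\varsigma(z)\big\|_{L^2}=O^*(N^{-1/2}).$$

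The proof is in Appendix A. The lemma applies to the empirical measure of the $N$ slots, in the natural filtration, with the label included in the seed. It gives $\|p(z)-\Phi_p(z)\|_{L^2}=O^*(N^{-1/2})$, and hence
$$\mathbb E\int\frac{\Phi_p(z)}{p(z)}\,dz\le qT+O^*(N^{-1/2}).\tag3$$

The next proposition says that, to first order, a slot affects the rest of the system only through its response, and does so linearly. This is where anonymity is essential.

**Proposition 1.** Let $j\ne i$. Let $U$ be a function of the field $p$, of the seeds $(\omega_k)_{k\ne j}$, and of $y_i(T)$. Suppose that $|U|\le1$ and that $U$ is $L$-Lipschitz in $p$ for $\|\cdot\|_1$, with $L\ge1$. Let $\mathbb E^\varsigma$ denote expectation when slot $j$ follows an arbitrary strategy $\varsigma$ in place of its own. Then
$$\mathbb E^\varsigma U-\mathbb EU=\mathbb E\big[U\,\Lambda(\Phi^\varsigma_p-\Phi^j_p)\big]+O^*(L/N).\tag4$$

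*Proof.* **Step 1: disguising the meetings of $j$ as strays.** Define idle slots, sets $\mathcal I^j_{s,l}$, and strays as above, but with slot $j$ and its meetings removed. These strays have total intensity $m=(N-1)\kappa\ge2$.

Modify the system as follows. Whenever $j$ meets $l$ at time $t$, a uniformly chosen $k\in\mathcal I^j_{\lfloor t\rfloor,l}$ also receives a uniform symbol. For the other slots, this event has exactly the effect of a stray $(k,l)$.

Let $d_j$ be the number of meetings of $j$ in $(0,T+2)$. Except with probability $O^*(1/N)$, the chosen slots are idle in the system without $j$, and $j$ meets none of them afterwards before time $T$. The argument for (P) then shows that the modification leaves $y_i(T)$ unchanged and moves $p^j$ by at most $d_j/(N-1)$.

Let $U'$ be $U$ evaluated at $p^j$ in the modified system, whose law we denote by $P'$. We obtain
$$\mathbb E^\varsigma U=\mathbb E_{P'}U'+O^*(L/N).$$
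Define the *record* as the seeds and mutual meetings of the other slots, with the meetings of $j$ entered as strays and not distinguished from them. The record determines $U'$, because the agents are anonymous.

**Step 2: a reference law.** Under the law $Q$, the other slots run without $j$, and $j$ only listens. It *claims* each stray $z=(t,a)$ with probability $\phi(z)/m$, where $\phi$ is given by $\varsigma$ and its current state. If the receiver of a claimed stray is $l$, then $j$ receives a symbol drawn from $\phi^l(t,\cdot)$. The law of the record under $Q$ does not depend on $\varsigma$.

Claimed strays have intensity $\phi$, as do the meetings of $j$ under $P'$. Unclaimed strays have intensity $m-\phi$ instead of $m$. All other rates and marks agree. Hence $dP'/dQ=W_T$, where
$$dW=W_-\,\frac{\phi}{m-\phi}\,d\tilde\Xi$$
and $\tilde\Xi$ is the compensated process of unclaimed strays.

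The isometry and Grönwall's inequality give $\mathbb E_Q(W_t-1)^2\le e^{2T/m}-1=O^*(1/N)$. A second use of the isometry gives
$$W_T=1+\int\frac{\phi}{m-\phi}\,d\tilde\Xi+O^*(1/N)=1+\Lambda^j(\phi)+O^*(1/N)\quad\text{in }L^2(Q).$$
Here $\Lambda^j(u)=\frac1m\sum u(z)-\int u\,dz$, the sum running over all strays in the record. For the second equality, each claimed stray accounts for a difference of at most $1/m$, and each unclaimed one for at most $2/m^2$.

**Step 3: averaging over the listener.** Let $\mu_t$ be the conditional law, under $Q$, of the listener's state given the record. It is adapted to the record, with seeds and non-void meetings of the other slots known from the start. At a stray $(s,a)$ with receiver $l$, the jump of $\langle\mu,g\rangle$ is
$$\frac1m\sum_b\phi^l(s,b)\,\big\langle\mu_{s-},\ \phi(s,a)\,\nabla_{(s,b)}g\big\rangle .$$
Each pair $(l,a)$ occurs at rate $\kappa$, and $\sum_a\phi(s,a)=1$. Lemma 1 therefore applies with the field $p^j$.

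The conditional expectation of $\Lambda^j(\phi)$ given the record is $\Lambda^j(\bar\phi)$, where $\bar\phi(z)=\langle\mu_{t-},\phi(z;\cdot)\rangle$. Both $\bar\phi$ and $\Phi^\varsigma_{p^j}$ are predictable. Lemma 1 and the isometry give
$$\mathbb E_Q[W_T\mid\text{record}]=1+\Lambda^j(\Phi^\varsigma_{p^j})+O^*(1/N)\quad\text{in }L^2(Q).$$
Subtract the same formula for the original strategy of $j$. With $\Delta_p=\Phi^\varsigma_p-\Phi^j_p$, we get
$$\mathbb E^\varsigma U-\mathbb EU=\mathbb E_Q\big[U'\Lambda^j(\Delta_{p^j})\big]+O^*(L/N).$$

**Step 4: returning to the true system.** Replace $Q$ by the law $P'$ of the original strategy. This costs at most $\|W_T-1\|_{L^2}\|\Lambda^j(\Delta_{p^j})\|_{L^2}=O^*(1/N)$. Then couple the modified and true systems as in Step 1.

Outside an event of probability $O^*(1/N)$, their fields differ by at most $(d_j+1)/(N-1)$. A slot that is idle without $j$ is also idle with $j$, unless it has a non-void meeting with $j$. Thus $\mathcal I_{s,l}$ and $\mathcal I^j_{s,l}$ differ in at most $2(d_j+1)$ labels. These sets are independent of the void meetings, so the two lists of strays differ by $O^*(1)$ elements in expectation.

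Finally, $m/(N\kappa)=1-1/N$, and both $U$ and $\Delta_p$ are Lipschitz in $p$. Hence $U'\Lambda^j(\Delta_{p^j})$ and $U\Lambda(\Delta_p)$ differ by $O^*(L/N)$ in expectation. ∎

### C. Number of amplified directions

The fresh part of the value of slot $j$ is
$$\xi_j=\beta^{-1/2}\,x_j(T)\,\mathbf 1\{j\text{ is replaced in }(0,T]\}.$$
It is a function of $\omega_j$, and satisfies $\mathbb E\xi_j=0$, $\mathbb E\xi_j\xi_j^\top=I$, and $\mathbb E[x_j(T)\xi_j^\top]=\sqrt\beta\,I$.

For a deterministic field $p$, define
$$G^j_p(z)=\mathbb E\big[\phi^j(z;\omega_j,\Pi_p)\,\xi_j^\top\big],\qquad K_p^j(z,z')=\mathbb E\big[\nabla_{z'}\phi^j(z;\omega_j,\Pi_p)\big].$$
Let $G_p$ and $K_p$ be their averages over $j$. The row vector $G_p$ describes how fresh values enter the messages, and the kernel $K_p$ how messages influence later messages. Both are bounded by 1 and are $O^*(1)$-Lipschitz in $p$. The kernel vanishes unless $z'$ precedes $z$.

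The coordinates of $\xi_j$ are orthonormal, and are orthogonal to the compensated integrals of $\Pi_p$. By Mecke's formula, the inner product of $\phi^j(z)$ with the compensated integral of $f$ is $\int K_p^j(z,z')f(z')p(z')dz'$. Bessel's inequality, the bound $(\phi^j)^2\le\phi^j$, and convexity then give
$$|G_p(z)|^2+\int K_p(z,z')^2p(z')\,dz'\le\Phi_p(z).\tag5$$

We now select the directions that are not amplified, in a way that depends continuously on $p$. Let $(A_p,v_p)$ minimize
$$\|I-A\|^2+R^{-2}\|v\|^2+R^2\|v-G_pA-K_pv\|^2\tag6$$
over $D\times D$ matrices $A$ and functions $v\in L^2(dz;\mathbb R^{1\times D})$. The norms are the Frobenius and $L^2$ norms. Set $u_p=G_pA_p+K_pv_p$, which is defined at every $z$.

**Proposition 2.** For every field $p$:

(a) $A_p$ is symmetric, $0\preceq A_p\preceq I$, and $\displaystyle\operatorname{tr}(I-A_p)\le\frac1{2\log R}\int\frac{\Phi_p}{p}\,dz$;

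(b) $\|u_p-v_p\|\le\sqrt D/R$ and $\sup|u_p|=O^*(R)$;

(c) $A_p$ and each $u_p(z)$ are $O^*(R^5)$-Lipschitz in $p$.

*Proof.* (a) The problem separates over columns. Minimizing over $v$ leaves $\|I-A\|^2+\operatorname{tr}(A^\top HA)$ for some $H\succeq0$. Thus $A_p=(I+H)^{-1}$, and the minimum of (6) equals $\operatorname{tr}(I-A_p)$.

To bound this minimum, let $V$ solve the Volterra equation $V=G_p+K_pV$, and set
$$J_t=I+\int_{(0,t)\times\mathcal A}\frac{V(z)^\top V(z)}{p(z)}\,dz .$$
For $z=(t,a)$ and $r\in\mathbb R^D$, the Cauchy–Schwarz inequality and (5) give $(V(z)r)^2\le\Phi_p(z)\,r^\top J_tr$. Taking $r=J_t^{-1}V(z)^\top$ yields $V(z)J_t^{-1}V(z)^\top\le\Phi_p(z)$. Therefore
$$\log\det J_T=\int\frac{V(z)J_t^{-1}V(z)^\top}{p(z)}\,dz\le\int\frac{\Phi_p}p\,dz .$$

Let $\sigma_1,\dots,\sigma_D$ be the eigenvalues of $J_T-I$. Take for $A$ the projection on the eigenspaces with $\sigma_k\le R^2$, and take $v=VA$. The last term of (6) vanishes. Since $p\le1$, the other two add up to at most
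$$\sum_k\min\{1,\sigma_k/R^2\}\le\sum_k\frac{\log(1+\sigma_k)}{\log(1+R^2)}\le\frac{\log\det J_T}{2\log R}.$$

(b) The minimum is at most $D$, as $A=0$, $v=0$ shows. Hence $\|u_p-v_p\|\le\sqrt D/R$ and $\|v_p\|\le R\sqrt D$. The second bound gives $\sup|u_p|=O^*(R)$.

(c) In the variable $\chi=(A-I,v/R)$, the objective is $\|\chi\|^2+\|\mathsf L\chi-\mathsf b\|^2$, where
$$\mathsf L\chi=R^2(I-K_p)\chi_2-RG_p\chi_1,\qquad\mathsf b=RG_p.$$
Both $\mathsf L$ and $\mathsf b$ have norm and Lipschitz constant $O^*(R^2)$. The minimizer solves $(I+\mathsf L^*\mathsf L)\chi=\mathsf L^*\mathsf b$ and has $\|\chi\|\le\sqrt D$. Subtracting these equations for two fields shows that $\chi$ is $O^*(R^4)$-Lipschitz. The claim follows. ∎

### D. Global error

Let $X=\sqrt N\bar x(T)$, $Y=\sqrt Ny_i(T)$, and $S=N^{-1/2}\sum_j\xi_j$. Let $[\cdot]$ clip each coordinate to $[-B\log N,B\log N]$, and put
$$F=[X]-[Y],\qquad F^j=\big[X-x_j(T)/\sqrt N\big]-[Y].$$
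Then $|F|\le|X-Y|$ and $|F|=O^*(1)$. By Hoeffding's inequality,
$$F=F^j+x_j(T)/\sqrt N\tag7$$
except with unconditional probability at most $N^{-2}$.

The estimates above are uniform in the past before time $0$. Below, we apply them given that past and then average over it.

**Proposition 3.** $\mathbb E[S^\top A_pF]=\sqrt\beta\,\mathbb E\operatorname{tr}A_p+O^*(N^{-1/12})$.

*Proof.* We use Proposition 1 twice.

**Fixing a seed.** Let $j\ne i$. Conditioning on $\omega_j$ amounts to changing the strategy of slot $j$. The average of the corresponding response against $\xi_j^\top$ is $G^j_p$. Apply (4) to the coordinates of $A_pF^j$, multiply by $\xi_j^\top$, and average over $\omega_j$. Since $\mathbb E\xi_j=0$, this gives
$$\mathbb E[\xi_j^\top A_pF^j]=\mathbb E[\Lambda(G^j_p)A_pF^j]+O^*(R^5/N).$$
By (2), replacing $F^j$ by $F$ on the right costs $O^*(1/N)$.

Next, (4) and (2) give $\mathbb E[A_p\mid\omega_j]=\mathbb EA_p+O^*(N^{-1/2})$, because $R^5\le\sqrt N$. Hence
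$$\mathbb E[\xi_j^\top A_px_j(T)]=\sqrt\beta\,\mathbb E\operatorname{tr}A_p+O^*(N^{-1/2}).$$
Combine these two formulas using (7), sum over $j$, and divide by $\sqrt N$. The term $j=i$ contributes $O^*(N^{-1/2})$. We obtain
$$\mathbb E[S^\top A_pF]=\sqrt\beta\,\mathbb E\operatorname{tr}A_p+\sqrt N\,\mathbb E[\Lambda(G_p)A_pF]+O^*(R^5/\sqrt N).\tag8$$

**Adding a reception.** Let $\mathbb E^{j,z}$ denote expectation when slot $j$ gets the additional reception $z$. Apply Mecke's formula to the strays. An added stray also gives a reception to an idle slot, which we remove using (P) and Proposition 2(c). Thus
$$\mathbb E[\Lambda(u_p)F]=\frac1N\sum_j\int\big(\mathbb E^{j,z}-\mathbb E\big)[u_p(z)F]\,dz+O^*(R^5/N).$$
The term $j=i$ is $O^*(R/N)$. For $j\ne i$, split $F$ by (7).

The added reception changes the strategy of $j$, and changes its response by $K^j_p(\cdot,z)$. By (4), the part $u_p(z)F^j$ contributes
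$$\mathbb E\big[\Lambda(K^j_p(\cdot,z))\,u_p(z)F^j\big]+O^*(R^5/N).$$
Here $F^j$ can again be replaced by $F$.

For the part $u_p(z)x_j(T)/\sqrt N$, condition on $\omega_j$. By (4) and (2), the two conditional means of $u_p(z)$ differ by $O^*(R/\sqrt N+R^5/N)$. This part therefore contributes $O^*(R^5/N)$. Summing over $j$,
$$\mathbb E[\Lambda(u_p)F]=\mathbb E\int\Lambda(K_p(\cdot,z))\,u_p(z)F\,dz+O^*(R^5/N).$$

On the other hand, the definition of $u_p$ gives, for every realization,
$$\Lambda(u_p)=\Lambda(G_p)A_p+\int\Lambda(K_p(\cdot,z))\,v_p(z)\,dz .$$
Comparing the two formulas, we find
$$\mathbb E[\Lambda(G_p)A_pF]=\mathbb E\int\Lambda(K_p(\cdot,z))\,(u_p-v_p)(z)F\,dz+O^*(R^5/N).$$
By Cauchy–Schwarz, (2), and Proposition 2(b), the first term on the right is $O^*(R^{-1}N^{-1/2})$. Insert this in (8) and recall that $R=N^{1/12}$. ∎

*Proof of Theorem 1.* Proposition 2(a) and (3) give
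$$\mathbb E\operatorname{tr}A_p\ge D-\frac{6qT}{\log N}-O^*(N^{-1/2})=(1-\theta)D-O^*(N^{-1/2}).$$
Since $0\preceq A_p\preceq I$ and $\mathbb E|S|^2=D$, we also have $\mathbb E[S^\top A_pF]\le(D\,\mathbb E|F|^2)^{1/2}$. Proposition 3 now yields
$$\frac ND\,\mathbb E|\bar x(T)-y_i(T)|^2\ge\frac{\mathbb E|F|^2}D\ge(1-\theta)^2\beta-O^*(N^{-1/12}).$$
For $c$ small enough and $N$ large enough, the last term is at most $N^{-1/13}$. Finally, $\beta=1-N^{-\theta D/(6q\rho)}$, and $i$ was arbitrary. ∎

## IV. A matching anonymous algorithm

### A. Algorithm description

In this section and the next, constants may depend on $B$ but not on $q$ or $\eta$. We fix a small $\delta>0$ and take $N$ large in terms of $\delta$.

We use two symbols, $\pm1$. Any other received symbol is read as a fair random sign. An agent with *opinion* $o\in[-1,1]$ sends a random sign of mean $o$.

A *poll* has senders $\mathcal S$, receivers $\mathcal R$, and a duration $w\le\delta^2\rho$. Each receiver collects signs from the senders it meets. At the end, its opinion becomes the sign of their sum, with $0$ for a tie. An agent that arrives during the poll has opinion $0$ during the poll and at its end.

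Let $2\lambda$ be the mean number of signs that a receiver collects. We use two kinds of polls.

- In an *anonymous poll*, everyone is both sender and receiver. The duration is $w=4\lambda^2$ with $\lambda\ge1$, and each received sign is kept with probability $1/(2\lambda)$.
- In an *identified poll*, $\mathcal S$ and $\mathcal R$ are disjoint sets of labels, and all signs from $\mathcal S$ are kept.

A *readout* is run in the same way, except that every agent listens to the senders and rescales its sum instead of taking the sign.

**Lemma 2.** Let $M$ be the mean opinion of the senders before a poll, and $M'$ that of the receivers after it. There is a deterministic gain $\gamma\asymp\min\{\lambda,\sqrt\lambda\}$ such that
$$|M'-\gamma M|\le C\gamma(1+\gamma)M^2+|\zeta|,\qquad\|\zeta\|_{L^2}\le C\big(|\mathcal R|^{-1/2}+\gamma\delta|\mathcal S|^{-1/2}\big).$$
A readout gives each agent present throughout it an estimate $\hat M$ with $\|\hat M-M\|_{L^2}\le C(\lambda^{-1/2}+|\mathcal S|^{-1/2})$.

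The proof is in Appendix B.

A *chain* handles one coordinate. The agents of a set $\mathcal S_0$ take as opinion that coordinate of their value, divided by $B$. Poll $l=1,\dots,L$ then has senders $\mathcal S_{l-1}$ and receivers $\mathcal S_l$. Write $\Gamma_l=\gamma_1\cdots\gamma_l$ and $\Gamma_0=1$. The chain ends with a readout from $\mathcal S_L$ with $\lambda\asymp\delta^{-4}$. Its result is $B\hat M/\Gamma_L$, clipped at $\pm\delta^{-1/8}/\sqrt N$.

### B. Results

**Proposition 4.** Suppose that $|\mathcal S_0|\ge N/2$ and
$$\Gamma_L\ge\delta\sqrt N,\qquad\sum_{l=0}^L\Gamma_l\le C\delta\sqrt N,\qquad\sum_{l=1}^L\frac{\sqrt N}{\Gamma_l\sqrt{|\mathcal S_l|}}\le C\delta.\tag9$$
Then the result estimates the initial average of the coordinate over $\mathcal S_0$ with mean square error $O(\delta^{1/4}/N)$.

*Proof.* Let $M_l$ be the mean opinion over $\mathcal S_l$ after poll $l$, and put $m_l=\sqrt NM_l/\Gamma_l$. By Lemma 2,
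$$|m_l-m_{l-1}|\le C\,\frac{\Gamma_{l-1}+\Gamma_l}{\sqrt N}\,m_{l-1}^2+\frac{\sqrt N|\zeta_l|}{\Gamma_l}.$$
By (9), the noise terms and the readout error $\sqrt N|\hat M-M_L|/\Gamma_L$ have a sum of $L^2$ norm $O(\delta)$. With probability $1-O(\sqrt\delta)$, this sum is at most $\sqrt\delta$ and $|m_0|\le\delta^{-1/4}$.

On that event, induction gives $|m_l|\le2\delta^{-1/4}$ for all $l$, and then $|\sqrt N\hat M/\Gamma_L-m_0|=O(\sqrt\delta)$. After clipping, the complementary event contributes $O(\delta^{-1/4}\sqrt\delta)$ to the normalized squared error. Clipping the target $Bm_0$ costs $O(\delta^{1/4})$, since $\mathbb Em_0^4=O(1)$. ∎

Now repeat the chains of all $D$ coordinates with period $\tau$. For each coordinate, an agent outputs the result of the last completed chain if it witnessed the whole readout, and outputs $0$ otherwise.

That chain started at most $2\tau$ earlier. Over such a delay, a coordinate of $\bar x$ moves by at most $4\tau/(\rho N)$ in mean square, and the agent is replaced with probability at most $2\tau/\rho$. If $\mathcal S_0$ contains everyone, we conclude that
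$$\sup_t\varepsilon(t)\le C\big(\delta^{1/4}+\tau/\rho\big).\tag{10}$$

**Theorem 2.** There is a constant $C=C(B)$ with the following property. For every $\epsilon>0$, every $N\ge N_0(B,\epsilon)$, and all $D,q,\rho$ and $\eta\le1/2$, some anonymous algorithm with one-bit messages has
$$\sup_t\varepsilon(t)\le\epsilon+C\,\frac{D\log N}\rho .$$

*Proof.* If $\rho<\log N$, use the zero estimate. Otherwise, run the $D$ chains one after another, with anonymous polls.

The first poll has $\lambda=\delta^{-2}$, so $\Gamma_1\asymp1/\delta$. The following polls have a constant $\lambda$, large enough that $\gamma\ge2$. Stop when $\Gamma_L\ge\delta\sqrt N$. The gains grow geometrically, so (9) holds.

Every duration is $O(\delta^{-8})$, which is at most $\delta^2\rho$ for large $N$. Also $\tau\le CD\log N$ for large $N$. Apply (10) with $\delta$ small. ∎

## V. Agents with identifiers

### A. Algorithm description

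Visible labels allow all the chains to run at the same time. Choose $D$ disjoint groups of $\lfloor N/D\rfloor$ labels, and call group $k$ the *experts* of coordinate $k$. In the chain of coordinate $k$, the set $\mathcal S_l$ consists of these experts for odd $l$, and of all other agents for even $l$.

In an odd poll, an agent sends its opinion about the coordinate of which its partner is an expert. In an even poll and in the readout, an expert sends its opinion about its own coordinate. One sign in each direction per meeting thus serves all $D$ chains.

### B. Result

**Theorem 3.** For every $\epsilon>0$ there is a constant $C_\epsilon$, depending also on $B$, with the following property. If $N$ is large, $D\le\sqrt N$, $\eta\le1/2$, and
$$\rho\ge C_\epsilon\big(D+D^{2/3}\log N\big),$$
then some identified algorithm with one-bit messages has $\sup_t\varepsilon(t)\le\epsilon$. Conversely, every identified algorithm satisfies
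$$\varepsilon(t)\ge1-\frac1N-\frac{2B^2\rho\log q}D .$$

*Proof.* For $D$ below any fixed constant, the first claim follows from Theorem 2. We therefore assume that $D$ is large in terms of $\delta$.

Give the first poll duration $D/\delta^2$, so that $\Gamma_1\asymp\sqrt D/\delta$. Give the later polls duration $w=C_0D^{2/3}\le D$. An even poll has $\lambda\asymp w/D$ and gain of order $C_0D^{-1/3}$. An odd poll has $\lambda\asymp w$ and gain of order $\sqrt{C_0}D^{1/3}$. Choose the constant $C_0$ so that the product of these two gains is at least 2. Stop at the first odd $L$ with $\Gamma_L\ge\delta\sqrt N$.

For $l=2r+1$ and $l=2r+2$, the quantity $\Gamma_l\sqrt{|\mathcal S_l|}$ is at least a constant times $2^r\sqrt N/\delta$. Moreover, $\Gamma_1\le\delta\sqrt N$ for large $N$, and the odd $\Gamma_l$ grow geometrically with bounded ratio. Hence (9) holds.

The readout lasts $D/\delta^4$, so $\tau\le C_\delta(D+D^{2/3}\log N)$. Omitting the experts from $\mathcal S_0$ changes the average of a coordinate by at most $2/(DN)$ in mean square. Thus (10) holds with an additional term $O(1/D)$. Take $\delta$ small and then $C_\epsilon$ large, which also makes all durations at most $\delta^2\rho$.

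The converse is the cut argument of [6], [7]. Let $X'=N^{-1/2}\sum_{j\ne i}x_j(t)$. It is independent of the value, coins, arrival time, meeting times, and partners of agent $i$. That agent has received $\rho$ symbols on average. Its whole knowledge $\mathcal H$ therefore has mutual information at most $\rho\log q$ with $X'$.

We have $\mathbb Ee^{r^\top X'}\le e^{B^2|r|^2/2}$ for all $r$. The variational formula for relative entropy then gives $\mathbb E|\mathbb E[X'\mid\mathcal H]|^2\le2B^2\rho\log q$. Subtract this from $\mathbb E|X'|^2=D(1-1/N)$. ∎

### C. Discussion

Fix $\epsilon\in(0,1)$. Let $\rho_{\rm an}$ and $\rho_{\rm id}$ be the infimum of the ratios $\rho$ at which anonymous, respectively identified, agents can keep $\varepsilon(t)\le\epsilon$ at all times.

**Corollary 1.** Fix $B$, $q$, and $\epsilon$. Let $N$ be large, $D\le N^{c/2}$, and $N^{-c}\le\eta\le1/2$, with $c$ as in Theorem 1. Then $\rho_{\rm an}=\Theta(D\log N)$. If also $D\ge\log^3N$, then
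$$\rho_{\rm id}=\Theta(D),\qquad\rho_{\rm an}/\rho_{\rm id}=\Theta(\log N).$$
The constants depend only on $B$, $q$, and $\epsilon$.

*Proof.* Choose $\theta$ with $(1-\theta)^2>\epsilon$. Then the right side of (1) exceeds $\epsilon$ whenever $\rho$ is below a small constant times $D\log N$, and such $\rho$ are at most $N^c$. The other bounds are Theorems 2 and 3. ∎

Under these assumptions, in the range $D\ll\rho\ll D\log N$, the best error tends to $0$ with identifiers and to $1$ without them. Anonymous agents then do asymptotically no better than agents that never communicate. Yet each of them receives far more than $D$ symbols, and lives far longer than news takes to spread.

The gap does not come from a high noise level, since the constants do not depend on $\eta$. For example, take $\eta=N^{-c}$ and $D$ polylogarithmic in $N$. Most agents then never receive a corrupted symbol, and the gap is unchanged.

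## VI. Conclusions

We studied vector averaging in open systems with short noisy messages. Under the assumptions of Corollary 1, anonymous agents need $\Theta(D\log N)$ meetings per lifetime, and treating the coordinates one by one is optimal up to a constant. Visible identifiers remove the logarithm when $D\ge\log^3N$. This answers, for such messages, the question raised in [1] about the impact of anonymity.

Several cases are not settled here. Our lower bound needs $\eta\ge N^{-c}$ and does not cover perfectly reliable symbols. We do not know whether its dependence on $q$ is optimal, nor the exact order of $\rho_{\rm id}$ for growing $D<\log^3N$. For scalar values, Theorem 1 does not improve on the order given by [1]. It would also be interesting to learn whether anonymous decentralized optimization pays the same factor.

## Appendix

### A. Proof of Lemma 1

Fix $z=(t,a)$. For a deterministic finite set $\pi$ of receptions, let $\pi_{>s}$ be its part after time $s$. Put $g^\pi_s(\omega,h)=\phi(z;\omega,h\cup\pi_{>s})$, and define
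$$\mathcal M^\pi=\langle\mu_0-\nu,g^\pi_0\rangle+\sum_{s<t}\langle\mu_s-\mu_{s-},g_s^\pi\rangle-\int_0^t\sum_bp(s,b)\langle\mu_s,\nabla_{(s,b)}g_s^\pi\rangle\,ds .$$
Up to $O^*(1/N)$, this is the final value of a martingale whose jumps and predictable variance are $O^*(1/N)$. Bernstein's exponential bound gives $\mathbb E\exp(|\mathcal M^\pi|/\sigma)\le C$ for some $\sigma=O^*(N^{-1/2})$ independent of $\pi$.

Fix $k$ times. There are $q^k$ ways of attaching symbols to them, so the exponential bound gives
$$\Big\|\max_{\text{symbols}}|\mathcal M^\pi|\Big\|_{L^2}\le C\sigma(1+k\log q).\tag{11}$$

Now fix a realization of $(\mu,p)$, and average over $\pi$ drawn from the law of $\Pi_p$. Let $g_s$ be the average of $g^\pi_s$. By Mecke's formula, it solves the backward equation
$$\partial_sg_s=-\sum_bp(s,b)\nabla_{(s,b)}g_s .$$
The average of $\mathcal M^\pi$ therefore telescopes to
$$\langle\mu_{t-},g_t\rangle-\langle\nu,g_0\rangle=\langle\mu_{t-},\phi(z;\cdot)\rangle-\Phi^\varsigma_p(z).$$

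Whatever the field, the times of $\Pi_p$ form a Poisson process of rate one. The last expression is thus bounded in absolute value by the average of the maximum in (11) over these times, whose law is not random. Minkowski's inequality bounds its $L^2$ norm by $C\sigma(1+T\log q)=O^*(N^{-1/2})$. ∎

### B. Proof of Lemma 2

Let $\Delta=P_+-P_-$, where $P_\pm$ are independent Poisson variables of means $\lambda(1\pm m)$. Put $\psi(m)=\mathbb E\operatorname{sgn}\Delta$. Then $\psi(0)=0$ and
$$\psi'(m)=\lambda\big(\mathbb P(\Delta=-1)+2\,\mathbb P(\Delta=0)+\mathbb P(\Delta=1)\big).$$
One of the two Poisson variables has mean at least $\lambda$, so $\psi'\le C\min\{\lambda,\sqrt\lambda\}$. At $m=0$, we have $\mathbb P(\Delta=0)\asymp1/(1+\sqrt\lambda)$, so $\psi'(0)\asymp\min\{\lambda,\sqrt\lambda\}$.

The likelihood ratio with respect to $m=0$ is $\ell=(1+m)^{P_+}(1-m)^{P_-}$. Under the law with $m=0$, it satisfies
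$$\mathbb E(\ell-1-m\Delta)^2=e^{2\lambda m^2}-1-2\lambda m^2.$$
Hence $|\psi(m)-\psi'(0)m|\le C\lambda m^2$ when $\lambda m^2\le1$. When $\lambda m^2>1$, the same bound follows from the bound on $\psi'$.

Condition now on the initial opinions and on the replacement times. Let $\bar M$ be the time average, over the poll, of the senders' mean opinion. A receiver that is not replaced collects independent Poisson numbers of the two signs, with means $\lambda(1\pm(1-\eta)\bar M)$. If it is itself a sender, excluding it changes $\bar M$ by $O(1/|\mathcal S|)$.

In an identified poll, the new opinions are conditionally independent. In an anonymous poll, two receivers both keep a sign from a common meeting with probability at most $1/(N-1)$. Their opinions computed without such meetings are independent, so their covariance is $O(1/N)$. In both cases, $M'$ has conditional variance $O(1/|\mathcal R|)$.

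It remains to average over the replacement times. Let $c_1\in[1/e,1]$ be the expected fraction of the poll that elapses before a given sender is replaced. Senders are replaced independently, each with probability at most $\delta^2$, so
$$\|\bar M-c_1M\|_{L^2}\le\delta|\mathcal S|^{-1/2}.$$
The fraction of receivers that are not replaced is $e^{-w/\rho}+O(|\mathcal R|^{-1/2})$ in $L^2$. The first claim follows with $\gamma=e^{-w/\rho}c_1(1-\eta)\psi'(0)$, since $\lambda\le C\gamma(1+\gamma)$.

In a readout, the sum of the collected signs has conditional mean $2\lambda(1-\eta)\bar M$, up to the exclusion of the listener, and conditional variance $2\lambda$. Dividing it by $2\lambda(1-\eta)c_1$ gives the second claim. ∎
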